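# Optimal Global Tests for Between-layer Edges in Multiple Multi-layered Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-omics studies record several molecular layers in several patient groups. A basic question is whether a node of one layer acts on the next layer in the same way in two groups. With $n$ samples, $p$ upper-layer nodes and $q$ lower-layer nodes, Majumdar and Michailidis (2022) gave a debiased test for networks with $o(\sqrt n/\log(pq))$ between-layer edges in total. We determine how far this requirement can be relaxed, for arbitrary $q$. Suppose that $s=o(n/\log p)$ upper-layer nodes have outgoing edges, any number each, and that the tested node has $d$ neighbors in its own layer. Put $r=\min(s,d)$. We construct a test with asymptotically exact size and optimal detection rate whenever $r\log p=o(\min\{n^{1/2}q^{1/4},n^{2/3}\})$. For $r\le p^{1/2-\gamma}$ we show that this threshold is sharp and find the minimax separation rate on both sides of it. We also treat between-layer matrices with bounded operator norm and no sparsity. There the threshold for $d$, which we locate up to a factor $\log p$, is not monotone in $q$.

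## 1 Introduction

Studies of complex diseases often profile the same patients on several molecular layers, such as transcripts, proteins and metabolites, and do so for several disease subtypes. Multiple multi-layered Gaussian graphical models describe such data by undirected edges inside each layer and directed edges from one layer to the next. The downstream effect of an upper-layer node in subtype $k$ is a row $b^k\in\mathbb R^q$ of a regression matrix, and one wants to test whether $\delta:=b^1-b^2$ vanishes. In applications $q$ may exceed $n$, and a single regulator may act on much of the lower layer.

The main inferential theorem of Majumdar and Michailidis (2022) states that a debiased row is Gaussian up to a remainder that is $o_P(1)$ in $\ell_\infty$ norm. It assumes diagonally dominant upper-layer precision matrices, $\log(pq)=o(\sqrt n)$, and pilot coefficient estimates with $\ell_1$ errors of order $\sqrt{\log(pq)/n}$. They apply it to networks with $o(\sqrt n/\log(pq))$ between-layer edges and base a chi-square test on it. When $q$ grows, such a test calls for a remainder of Euclidean norm $o_P(q^{1/4})$, which an $\ell_\infty$ bound does not supply.

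**Contributions.** Firstly, we construct a debiased row with an exactly Gaussian leading term and a Euclidean bound on the remainder (Theorem 2). It needs no diagonal dominance, no sparsity inside the lower layer, and no bound on $q$ or on the size of the coefficients. It yields a global test of asymptotically exact size (Theorem 3).

Secondly, we prove that the minimax separation rate for $\|\delta\|^2$ is

$$
\frac{\sqrt q}{n}+\frac{(r\log p)^2}{n^2}+\frac{\sqrt q\,(r\log p)^{3/2}}{n^2},\qquad r=\min(s,d),
$$

so that the sparsity condition of our test cannot be weakened (Theorem 4).

Thirdly, we drop all sparsity of the between-layer edges. Up to a factor $\log p$, the rate $\sqrt q/n$ then remains attainable precisely when $d$ is below $n^{1/2}q^{1/4}$, $n/\sqrt q$ or $\sqrt q$, in three successive ranges of $q$ (Theorem 5).

The optimal procedures use subset search. A polynomial-time version is valid for every $q$ when $rs\log^2p=o(n)$ (Proposition 6).

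**Related work.** For one response, debiasing was developed by Zhang and Zhang (2014) and Javanmard and Montanari (2014), among others. Mitra and Zhang (2016) extended it to groups of predictors. Cai and Guo (2017), Javanmard and Montanari (2018) and Bellec and Zhang (2022) identified the barrier $r\log p\asymp\sqrt n$. Bradic, Fan and Zhu (2022) obtained the rate $n^{-1/2}+d\log p/n$ for a dense coefficient vector of bounded norm. Xie and Huang (2026) study general linear functionals. For many responses, Xia, Cai and Li (2018) proposed row-wise chi-square tests.

The closest result is that of Bellec and Romon (2021). For row-sparse coefficients, i.i.d. noise entries and unknown design covariance, they obtain chi-square inference on a row under conditions that include

$$
sq+s\log(p/s)+d\log p=o(n),\qquad r\sqrt{\{q+\log(p/s)\}\log p}=o(\sqrt n).
$$

Their admissible sparsity decreases with $q$, and they need $q=o(n)$.

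Several of our ingredients are borrowed. Adjusting for a union of selected sets is the double selection of Belloni, Chernozhukov and Hansen (2014). Pooling responses to find a common support is studied by Kolar, Lafferty and Wasserman (2011). Our score for $d\ge s$ is a variant of those of Zhang and Zhang and of Javanmard and Montanari. Bradic, Fan and Zhu tailor the neighborhood regression to an estimate of the predictor–response covariance, and the correction used for Theorem 5 is a matrix version of their idea; see also Wang and Shah (2024). For large $q$ such an estimate is too noisy to give Theorem 2, and we introduce a weighted regression that uses only its Gram form. The sources of the lower-bound priors are named in the proofs.

**Organization of paper.** Section 2 gives the model and the selection step. Section 3 contains the main results, Section 4 treats computation, and Section 5 is a discussion. Proofs are in the Appendix.

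**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The supremum of $\|G^Tu\|$ over unit vectors $u$ with at most $t$ non-zero entries is $\|G\|_{(t)}$. The projection onto the design columns indexed by $A$ is $P_A$, and $P_A^\perp:=I-P_A$. Put

$$
L:=\log p,\qquad \mu_t:=tL+\sqrt{qtL}.
$$

Then $\mu_t$ increases, $\mu_t/t$ decreases, and $\mu_1\le2L\sqrt q$. Limits are taken as $n,p\to\infty$ with $q\ge1$ an arbitrary sequence, uniformly over the parameter class. Constants $c,C>0$ depend only on the fixed numbers $\kappa,\gamma$ below.

## 2 The Joint Selection Framework

### 2.1 Formulation

A multi-layer model factorizes over pairs of adjacent layers, so we consider two layers. For $k=1,2$ we observe independent data sets with $Y^k=X^kB^k+E^k$. The matrices $X^k\in\mathbb R^{n\times p}$ and $E^k\in\mathbb R^{n\times q}$ are independent, with i.i.d. rows $\mathcal N(0,\Sigma_x^k)$ and $\mathcal N(0,\Sigma_y^k)$.

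Fix an upper-layer node $i$, and drop $k$ when only one group is involved. Let $W$ be the $i$th column of $X$ and $Z$ the other columns. Let $b^T$ be the $i$th row of $B$ and $\Gamma$ the other rows. Then

$$
Y=Wb^T+Z\Gamma+E,\qquad W=Z\zeta+\eta, \tag{1}
$$

where $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $(Z,E)$. For a fixed $\kappa>1$ and $1\le s,d\le p-1$, consider the following conditions on both groups.

**(E)** The eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[1/\kappa,\kappa]$.

**(N)** The neighborhood vector $\zeta$ has at most $d$ non-zero entries.

**(S)** The matrix $\Gamma$ has at most $s$ non-zero rows.

**(D)** $\|\Gamma\|_{op}\le\kappa$.

The class $\mathcal S(s,d)$ is defined by (E), (N), (S), and the class $\mathcal D(d)$ by (E), (N), (D). Condition (N) is void for $d=p-1$. The rows $b^k$ are unrestricted. The bounds $s,d,\kappa$ are known, and the covariance matrices are not.

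We split each group into folds 1, 2, 3 of size $n_0\le n/4$ and a *main fold* of size $n-3n_0$. To *remove* a node set $J$ from a fold, multiply its data by $U^T$ and discard the columns in $J$. Here $U$ is a function of $X_J$ whose columns form an orthonormal basis of the orthogonal complement of $X_J$.

If $J$ is independent of the fold, Gaussian conditioning shows that the result is again an i.i.d. sample from (1), with $|J|$ fewer rows. The coefficients of the remaining nodes and the noise distributions are unchanged. The design covariance becomes a Schur complement, which satisfies (E). If $i\in J$, the term $Wb^T$ and the second equation disappear.

### 2.2 Algorithm

Estimating a row of $\Gamma$ costs a squared error of order $q/n$, whereas a row of squared norm about $\sqrt q/n$ can already be detected. We therefore use fold 1 only to choose which nodes to remove.

**Algorithm 1** (Joint selection)

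1. Remove $i$ from fold 1. Let $A_1$ maximize $\|P_AY\|_F$ over $|A|=s$.
2. On the same data, let $A_2$ minimize $V(A):=\max_{|T|=s}\|(P_{A\cup T}-P_A)Y\|_{op}^2$ over $|A|=s$.
3. If $d<s$, let $A_3$ maximize $\|P_AW\|$ over sets of $d$ columns of $Z$ in the original fold 1. Otherwise set $A_3=\emptyset$.
4. Return $\hat A=A_1\cup A_2\cup A_3$.

### 2.3 Properties of the selected set

Let $\Delta$ and $\bar\zeta$ consist of the rows of $\Gamma$ and the entries of $\zeta$ outside $\hat A$.

**Theorem 1.** *Let $sL=o(n_0)$. Over $\mathcal S(s,d)$, with probability tending to one,*

$$
\|\Delta\|_F^2\le\frac{Cs\mu_1}{n_0},\qquad \|\Delta\|_{op}^2\le\frac{C\mu_s}{n_0},\qquad\text{and, if } d<s,\quad \|\bar\zeta\|^2\le\frac{CdL}{n_0}.
$$

No minimum signal strength is assumed, so $\hat A$ may miss many active nodes.

## 3 Hypothesis testing for between-layer edges

### 3.1 Debiased rows and their Gaussian approximation

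**Algorithm 2** (Debiased row)

1. Remove $\hat A$ from the main fold. Call the result $(W,Z,Y)$, with $N$ rows.
2. If $d\ge s$, let $z$ maximize $z^TW$ subject to $\|z\|\le1$ and $\|Z^Tz\|_\infty\le2\sqrt{\kappa L}$.
3. If $d<s$, put $\varepsilon_0:=\mu_d/n_0$ and proceed as follows.

   (a) Remove $\hat A\cup\{i\}$ from fold 2, obtaining $(Z',Y')$ with $N'$ rows. Set
   $$\hat\tau=\|Y'\|_F^2/N',\qquad \hat\psi(u)=\big(\|Y'^TZ'u\|^2-\hat\tau\|Z'u\|^2\big)/N'^2.$$

   (b) For a large constant $C_0=C_0(\kappa)$, let $Q$ be a positive semidefinite $N\times N$ matrix of least trace such that
   $$\hat\psi(u)\le u^TZ^TQZu/N^2+C_0\varepsilon_0\|u\|^2\quad\text{for all $2d$-sparse }u. \tag{2}$$

   (c) Let $\hat\zeta$ minimize $(W-Zu)^T(Q+N\varepsilon_0I)(W-Zu)$ over $d$-sparse $u$, and set $z=W-Z\hat\zeta$.
4. Return $\hat c=Y^Tz/(z^TW)$ and $m=z^TW/\|z\|$.

The form $\hat\psi(u)$ estimates the squared bias that an error $u$ in the neighborhood regression would pass on to the responses. The weight $Q$ makes that regression most accurate in the directions where this bias is large.

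Let $\mathcal F$ be generated by folds 1 and 2 and the upper-layer data of the main fold, in both groups.

**Theorem 2.** *Let $sL=o(n_0)$ and $r=\min(s,d)$. Over $\mathcal S(s,d)$,*

$$
m^k(\hat c^k-b^k)=g^k+R^k,\qquad g^k\sim\mathcal N_q(0,\Sigma_y^k).
$$

*Here $g^1,g^2,\mathcal F$ are independent, $m^k$ and $R^k$ are $\mathcal F$-measurable, and*

$$
\|R^k\|^2=O_P\Big(\frac{s\mu_1+rL\mu_r}{n_0}\Big),\qquad m^k\ge(1-o_P(1))\,\sigma_k\sqrt{n-3n_0}. \tag{3}
$$

The term $s\mu_1/n_0$ is always $o(\sqrt q)$. The other term depends on $s$ and $d$ only through their minimum.

**Remark 1.** An entrywise bound like that of Majumdar and Michailidis can be retained as well. Use the score of step 2. Let $\tilde\Delta$ be computed from fold 1, with columnwise $\ell_1$ errors at most a known $D_\beta$. Then $\tilde c=(Y-Z\tilde\Delta)^Tz/(z^TW)$ satisfies

$$
\|m(\tilde c-b)-g\|_\infty\le D':=D_\beta\|Z^Tz\|_\infty/\|z\|=O_P(D_\beta\sqrt L).
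$$

Project $\hat c$ onto the box $\{c:m\|c-\tilde c\|_\infty\le D'\}$, which contains $b+g/m$. This does not increase $\|R\|$, and it gives $\|R\|_\infty\le2D'$.

### 3.2 The global test

Let $\hat\Sigma^k$ be working covariance matrices computed from folds 1 and 2, with eigenvalues in $[1/\kappa,\kappa]$. The identity is allowed. We keep the form of the statistic of Majumdar and Michailidis, but calibrate it on fold 3.

**Algorithm 3** (Global test of $H_0:b^1=b^2$ at level $\alpha\in(0,1)$)

1. Set $\hat\Lambda=\sum_k\hat\Sigma^k/(m^k)^2$ and $D=\|\hat\Lambda^{-1/2}(\hat c^1-\hat c^2)\|^2$.
2. In each group, remove $\hat A\cup\{i\}$ from fold 3. Let $y_l^k$, $l\le\lfloor n_0/2\rfloor$, be the first rows of the resulting response matrix. Set $D_l=\|\hat\Lambda^{-1/2}(y_l^1/m^1-y_l^2/m^2)\|^2$.
3. Reject if the fraction $\hat p$ of indices $l$ with $D_l\ge D$ is at most $\alpha$.

Our benchmark is the noncentral chi-square power

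$$
\pi_\alpha(\nu):=\mathbb P\{\chi_q^2(\nu)>\chi^2_{q,1-\alpha}\},\qquad \nu:=n\,\delta^T(\Sigma_y^1/\sigma_1^2+\Sigma_y^2/\sigma_2^2)^{-1}\delta .
$$

The same $\nu$ appears in the power theorem of Majumdar and Michailidis.

**Theorem 3.** *Suppose that $sL=o(n)$ and*

$$
rL=o\big(\min\{n^{1/2}q^{1/4},\,n^{2/3}\}\big). \tag{4}
$$

*Take $n_0=\lceil n\sqrt\omega\rceil$, where $\omega:=sL/n+rL\mu_r/(n\sqrt q)$. Over $\mathcal S(s,d)$ the following hold.*

*(I) If $\delta=0$, the rejection probability tends to $\alpha$.*

*(II) If $n\|\delta\|^2/\sqrt q\to\infty$, it tends to one.*

*(III) If $\|\hat\Sigma^k-\Sigma_y^k\|_{op}=o_P(1)$ for both $k$, it is at least $\pi_\alpha(\nu)-o(1)$.*

### 3.3 Optimality

For a class $\mathcal P$, define the minimax risk over all tests $\phi$ by

$$
\mathcal R(\rho;\mathcal P):=\inf_\phi\Big\{\sup_{\mathcal P:\,\delta=0}\mathbb E\phi+\sup_{\mathcal P:\,\|\delta\|\ge\rho}\mathbb E(1-\phi)\Big\}.
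$$

**Theorem 4.** *Let $sL=o(n)$ and $\rho_*^2:=\sqrt q/n+rL\mu_r/n^2$. In (II) and (III), assume also that $r\le p^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$.*

*(I) If $\rho/\rho_*\to\infty$, then $\mathcal R(\rho;\mathcal S(s,d))\to0$.*

*(II) If $\rho/\rho_*\to0$, then $\mathcal R(\rho;\mathcal S(s,d))\to1$.*

*(III) If (4) fails, no test of asymptotic level $\alpha$ has power at least $\pi_\alpha(\nu)-o(1)$ throughout $\mathcal S(s,d)$. This remains true if it is known that $\|\Sigma_y^k-I\|_{op}\le rL/n$.*

Thus additional responses raise the barrier for $rL$ from $n^{1/2}$ to $n^{2/3}$, and no further. Part (II) also shows that uniform consistency whenever $\sqrt n\|\delta\|\to\infty$, as stated in the power theorem of Majumdar and Michailidis, requires bounded $q$.

### 3.4 Dense between-layer edges

In $\mathcal D(d)$ all $pq$ directed edges may be present. Define

$$
d_*:=\begin{cases}n^{1/2}q^{1/4},& q\le n^{2/3},\\ n/\sqrt q,& n^{2/3}<q\le n,\\ \sqrt q,& q>n.\end{cases}
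$$

**Theorem 5.** *Let $dL=o(n)$.*

*(I) Put $t:=\sqrt q+dL\min\{1,(q+dL)/n\}$. If $n\rho^2/t\to\infty$, then $\mathcal R(\rho;\mathcal D(d))\to0$. In particular, the rate $\sqrt q/n$ is attained when $dL=O(d_*)$.*

*(II) If $d\le p^{1/2-\gamma}$ and $d/d_*\to\infty$, there is a sequence $\rho$ with $n\rho^2/\sqrt q\to\infty$ and $\mathcal R(\rho;\mathcal D(d))\to1$.*

The threshold rises to $n^{2/3}$, falls back to $\sqrt n$ at $q=n$, and then rises again. A shared support removes this dip.

**Remark 2.** Subtracting $Z\tilde\Gamma$ from $Y$ shows that part (I) needs only an independent pilot estimate with $\|\tilde\Gamma-\Gamma\|_{op}\le\kappa$. The pilot need not be consistent.

## 4 Computation

Subset search can be replaced by a swap search, of the kind analyzed for sparse optimization by Shalev-Shwartz, Srebro and Zhang (2010). Put $f(A):=\|P_AY\|_F^2$ and $s_1:=s+\lceil6(2\kappa)^6s\rceil$. Start from any set of size $s_1$. Add the node that increases $f$ most, then delete the node that decreases it least. Accept the swap if $f$ has grown by at least $\mu_1$, and stop otherwise. If $p-1<s_1+s$, select all nodes instead.

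**Proposition 6.** *Compute $A_1$ by swap search and omit $A_2$. If $d<s$, compute $A_3$ by swap search with $(W,d,1)$ in place of $(Y,s,q)$, and replace step 3 of Algorithm 2 by $z=W$. Suppose that $rsL^2=o(n)$, and take $n_0=\lceil n(rsL^2/n)^{1/3}\rceil$. Then conclusions (I)–(III) of Theorem 3 hold. With probability tending to one, the number of swaps is $O\{s\log(2+\|Y\|_F+\|W\|)\}$.*

Only least-squares fits and at most one convex program per group are needed. The condition holds whenever the total number of between-layer edges is $o(\sqrt n/\log(pq))$. For bounded $d$ it allows $s=o(n/\log^2p)$, the kind of relaxation that Majumdar and Michailidis suggested might be possible.

## 5 Discussion

### 5.1 Gains over earlier results

The table compares the sparsity requirements for a calibrated global test, ignoring logarithms.

| Result | Between-layer edges | Further requirement |
|---|---|---|
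| Majumdar and Michailidis (2022) | total number $\ll\sqrt n$ | diagonal dominance, accurate pilots |
| Bellec and Romon (2021) | $s\ll n/q$ | $r\ll\sqrt{n/q}$, i.i.d. noise |
| Proposition 6 (polynomial time) | $s\ll n$ | $rs\ll n$ |
| Theorem 3 (sharp) | $s\ll n$ | $r\ll\min\{n^{1/2}q^{1/4},n^{2/3}\}$ |

When $q\ge n$, neither earlier result admits even one node that acts on the whole lower layer. Theorem 3 admits almost $n^{2/3}$ such nodes with no sparsity in the upper layer, and almost $n$ of them if $d\ll n^{2/3}$.

### 5.2 Open questions

We do not know whether (4) can be reached in polynomial time. The lower bounds do not cover $r$ of order $\sqrt p$ or larger. For $\mathcal D(d)$, a factor $\log p$ separates the two sides of the threshold, and the exact rate beyond it is not determined. Our proofs also rely on Gaussianity, particularly in the removal operation.

# Appendix

## A Proofs of main results

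"With high probability" means with probability tending to one. We use four standard facts, in which $\xi$ is a standard Gaussian vector.

**(F1)** For $a_j\ge0$, with probability at least $1-2e^{-x}$, $|\sum a_j(\xi_j^2-1)|\le2\|a\|\sqrt x+2\|a\|_\infty x$ (Laurent and Massart, 2000).

**(F2)** For $t\le N$, the singular values of a standard Gaussian $N\times t$ matrix lie within $\sqrt t+\sqrt{2x}$ of $\sqrt N$ with probability at least $1-2e^{-x}$ (Davidson and Szarek, 2001).

**(F3)** A non-zero polynomial $f$ of degree at most two satisfies $\mathbb P\{|f(\xi)|\le\varepsilon(\mathbb Ef(\xi)^2)^{1/2}\}\le C\sqrt\varepsilon$ (Carbery and Wright, 2001).

**(F4)** For a uniformly random projection $\Pi$ of rank $t$ in $\mathbb R^{p_0}$ and a unit vector $u$, $\mathbb P\{|p_0\|\Pi u\|^2/t-1|>y\}\le2e^{-ct\min(y,y^2)}$ (Dasgupta and Gupta, 2003).

By (F2) and a union bound, if $tL=o(N)$, then each design below satisfies, with high probability,

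$$
N\|u\|^2/(2\kappa)\le\|Zu\|^2\le2\kappa N\|u\|^2\quad\text{for all $t$-sparse }u. \tag{5}
$$

### Proof of Theorem 1

The following lemma controls the noise after subtracting its mean energy.

**Lemma 7.** *Let $Y=F+E$, where $F$ is fixed and $E$ has i.i.d. $\mathcal N_q(0,\Sigma_y)$ rows with $\|\Sigma_y\|_{op}\le\kappa$. Put $\tau=\operatorname{Tr}\Sigma_y$. For $x\ge1$, each of the following holds with probability at least $1-4e^{-x}$.*

*(a) For a fixed matrix $U$ with $t$ columns,*

$$
\big|\|U^TY\|_F^2-\tau\|U\|_F^2-\|U^TF\|_F^2\big|\le\tfrac12\|U^TF\|_F^2+C\|U\|_{op}^2(\sqrt{qtx}+x).
$$

*(b) For all unit vectors $w$ in a fixed subspace of dimension $t\le x$,*

$$
\big|\|Y^Tw\|^2-\tau-\|F^Tw\|^2\big|\le\tfrac12\|F^Tw\|^2+C(\sqrt{qx}+x).
$$

Work on fold 1 with $i$ removed, and condition on its design, which has $N=n_0-1$ rows. Put $F=Z\Gamma$, and let $S$ be a set of size $s$ containing the row support of $\Gamma$. Apply Lemma 7 with $x=3sL$ to the ranges of all projections $P_{A\cup T}-P_A$ with $|A|=|T|=s$. There are at most $p^{2s}$ of them, so all the bounds hold with high probability.

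Let $J=A_1\cup S$. Optimality of $A_1$ gives

$$
\|(P_J-P_{A_1})Y\|_F^2\le\|(P_J-P_S)Y\|_F^2 .
$$

The two projections have equal rank, so the terms in $\tau$ cancel. The first maps $F$ to $P_{A_1}^\perp F$, and the second annihilates $F$. Part (a) yields $\|P_{A_1}^\perp F\|_F^2\le Cs\mu_1$.

Part (b) gives $V(S)\le\tau+C\mu_s$. If $P_{A_2}^\perp F\ne0$, its top left singular vector $w$ lies in the range of $P_{A_2\cup S}-P_{A_2}$. Hence

$$
V(S)\ge V(A_2)\ge\|Y^Tw\|^2\ge\tau+\tfrac12\|P_{A_2}^\perp F\|_{op}^2-C\mu_s ,
$$

and $\|P_{A_2}^\perp F\|_{op}^2\le C\mu_s$.

For $|A|=O(s)$ we can write $P_A^\perp F=Z\Gamma'$, where $\Gamma'$ is supported on $A\cup S$ and agrees with $\Gamma$ outside $A$. By (5),

$$
\|P_A^\perp Fv\|^2\ge N\|\Gamma_{A^c}v\|^2/(2\kappa)\quad\text{for all }v\in\mathbb R^q. \tag{6}
$$

Deleting further rows decreases both norms, so the bounds on $\Delta$ follow. The bound on $\bar\zeta$ is the argument for $A_1$ applied to $W=Z\zeta+\eta$, with one response and sparsity $d$. It needs only $dL=o(n_0)$ and does not involve $\Gamma$. ∎

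### Proof of Theorem 2

Condition on fold 1, and assume the bounds of Theorem 1. The reduced main fold satisfies

$$
Y=Wb^T+F+E,\qquad F=Z\Delta,\qquad W=Z\bar\zeta+\eta,
$$

with $N=(1-o(1))(n-3n_0)$. The representation holds with $g=E^Tz/\|z\|$ and $R=F^Tz/\|z\|$. Since $z$ is $\mathcal F$-measurable, the claims on distribution and independence follow. It remains to prove (3).

**Case $d\ge s$.** The entries of $Z^T\eta/\|\eta\|$ are centered Gaussian with variance at most $\kappa$. So $\eta/\|\eta\|$ is feasible with probability at least $1-2/p$, and then

$$
z^TW\ge\|\eta\|+\bar\zeta^TZ^T\eta/\|\eta\|=\sigma\sqrt N+O_P(1).
$$

This bounds $m\ge z^TW$ from below. It also gives $\|z\|\ge z^TW/\|W\|\ge c$ with high probability. As $\Delta$ has at most $s$ non-zero rows,

$$
\|R\|^2\le\|\Delta\|_{op}^2\,s\,\|Z^Tz\|_\infty^2/\|z\|^2\le CsL\mu_s/n_0 .
$$

**Case $d<s$.** We need a second lemma.

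**Lemma 8.** *Let $(Z,H)$ have $N$ i.i.d. centered jointly Gaussian rows. Suppose that $Z$ has at most $p$ columns and row covariance satisfying (E), and that $H$ has row covariance $\Sigma_H$. If $tL\le N$, then with high probability*

$$
\|Z^TH/N-\mathbb E Z^TH/N\|_{(t)}^2\le C(\operatorname{Tr}\Sigma_H+tL\|\Sigma_H\|_{op})/N.
$$

*Step 1: $\hat\psi$ measures the bias.* Put $F'=Z'\Delta$ and

$$
\psi(u)=\|F^TZu\|^2/N^2,\qquad \psi'(u)=\|F'^TZ'u\|^2/N'^2 .
$$

The bounds in this step hold with high probability, for all $2d$-sparse $u$ simultaneously. Lemma 7(a) with $U=I$ and $x=L$, together with (5), gives

$$
|\hat\tau-\tau|\le C\|\Delta\|_F^2+C(\sqrt{qN'L}+L)/N'\le C\mu_1.
$$

Lemma 7(b) with $x=3dL$ and a union bound over supports then gives

$$
|\hat\psi(u)-\psi'(u)|\le\tfrac12\psi'(u)+C\varepsilon_0\|u\|^2. \tag{7}
$$

Let $\Sigma$ and $\Sigma'$ be the row covariances of $Z$ and $Z'$. They differ by conditioning on node $i$, so

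$$
\Sigma-\Sigma'=\frac{\Sigma\bar\zeta\bar\zeta^T\Sigma}{\sigma^2+\bar\zeta^T\Sigma\bar\zeta},\qquad \|\Sigma-\Sigma'\|_{op}\le CdL/n_0. \tag{8}
$$

Apply Lemma 8 to $(Z,F)$ and to $(Z',F')$, and use (8) and $dL\le n_0$:

$$
\|Z^TF/N-Z'^TF'/N'\|_{(2d)}^2\le C\big(\|\Delta\|_F^2+dL\|\Delta\|_{op}^2\big)/n_0\le C\varepsilon_0 .
$$

The last inequality holds because $s\mu_1/n_0\le\mu_d$ and $dL\mu_s/n_0\le sL\mu_d/n_0\le\mu_d$. Thus $\psi$ and $\psi'$ are each at most twice the other plus $C\varepsilon_0\|u\|^2$. With (7), for $C_0$ large enough,

$$
\tfrac14\psi(u)-C_0\varepsilon_0\|u\|^2\le\hat\psi(u)\le3\psi(u)+C_0\varepsilon_0\|u\|^2. \tag{9}
$$

*Step 2: the weight.* By (9), the matrix $3FF^T$ is feasible in (2). Hence

$$
\operatorname{Tr}Q\le3\|F\|_F^2\le CNs\mu_1/n_0 .
$$

Put $K=Q+N\varepsilon_0I$. Combining (9), (2) and (5) gives

$$
\|F^Th\|^2\le C\,h^TKh\quad\text{whenever $h=Zu$ and $u$ is $2d$-sparse.} \tag{10}
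$$

The matrix $Q$ depends only on $Z$ and folds 1 and 2, so it is independent of $\eta$. By Markov's inequality,

$$
\eta^TQ\eta+\|F^T\eta\|^2=O_P(Ns\mu_1/n_0). \tag{11}
$$

*Step 3: the weighted regression.* Write $z=\eta+h$ with $h=Z(\bar\zeta-\hat\zeta)$. By (F1) and a union bound over supports, $|\eta^Th|\le\sqrt{CdL}\,\|h\|$ with high probability. Optimality of $\hat\zeta$ and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
h^TKh\le-2\eta^TKh
&\le2(\eta^TQ\eta)^{1/2}(h^TQh)^{1/2}+2N\varepsilon_0\sqrt{CdL}\,\|h\|\\
&\le2(\eta^TQ\eta+CN\varepsilon_0dL)^{1/2}(h^TKh)^{1/2}.
\end{aligned}
$$

Therefore $h^TKh=O_P\{N(s\mu_1+dL\mu_d)/n_0\}$. By (10) and (11), $\|F^Tz\|^2$ obeys the same bound.

Finally, $\|h\|^2\le h^TKh/(N\varepsilon_0)=O_P(s+dL)=o_P(N)$, and $\|Z\bar\zeta\|^2=o_P(N)$. So both $\|z\|^2$ and $z^TW$ equal $\sigma^2N(1+o_P(1))$, which proves (3). ∎

### Proof of Theorem 3

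We have

$$
\frac{rL\mu_r}{n\sqrt q}=\frac{(rL)^2}{n\sqrt q}+\frac{(rL)^{3/2}}n,
$$

so (4) is equivalent to this quantity tending to zero. Hence $\omega\to0$, $sL=o(n_0)$ and $n_0=o(n)$. Theorems 1 and 2 give $\|R^k\|^2+\|\Delta^k\|_F^2=o_P(\sqrt q)$.

Condition on $\mathcal F$. On an event of probability tending to one, all $\mathcal F$-measurable $o_P$ bounds hold with deterministic sequences. It suffices to argue along an arbitrary sequence of conditioning values in this event. Put

$$
\Lambda=\sum_k\Sigma_y^k/(m^k)^2,\qquad M=\Lambda^{1/2}\hat\Lambda^{-1}\Lambda^{1/2},\qquad\theta=\Lambda^{-1/2}\delta,\qquad\|x\|_M^2=x^TMx.
$$

The eigenvalues of $M$ lie in $[\kappa^{-2},\kappa^2]$, and (3) gives $\|\theta\|^2\ge(1-o(1))\nu$. Passing to subsequences, assume that $q$ is constant or diverges, and that $\|\theta\|^2/\sqrt q$ is bounded or diverges.

Each $y_l^k$ is an $\mathcal N(0,\Sigma_y^k)$ vector plus an independent vector of mean squared norm at most $\kappa\|\Delta^k\|_F^2$. Also $\|\Lambda^{-1/2}\|_{op}\le\sqrt\kappa\,m^k$. Hence

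$$
D=\|\xi+\theta+e\|_M^2,\qquad D_l=\|\xi_l+e_l\|_M^2 .
$$

Here $\xi$ and $\xi_l$ are standard Gaussian, $e$ is fixed, $e_l$ is independent of $\xi_l$, and $\|e\|^2+\mathbb E\|e_l\|^2=o(\sqrt q)$. The $D_l$ are i.i.d. Expanding the squares,

$$
D=\|\xi+\theta\|_M^2+o_P(\sqrt q+\|\theta\|^2),\qquad D_1=\|\xi_1\|_M^2+o_P(\sqrt q).
$$

The variance of $\|\xi+\theta\|_M^2$ is at least $cq$. By (F3),

$$
\sup_{x,\theta}\mathbb P\big\{\big|\|\xi+\theta\|_M^2-x\big|\le\varepsilon\sqrt q\big\}\le C\sqrt\varepsilon. \tag{12}
$$

Let $G$ be the distribution function of $\|\xi\|_M^2$. By (12), that of $D_1$ is uniformly within $o(1)$ of $G$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\hat p=1-G(D)+o_P(1)$.

If $\delta=0$, then $G(D)=G(\|\xi\|_M^2)+o_P(1)$ by (12). The leading term is uniform on $[0,1]$, which proves (I).

If $\|\theta\|^2/\sqrt q\to\infty$, Chebyshev's inequality gives $D\ge\operatorname{Tr}M+c\|\theta\|^2$ with high probability, and so $G(D)\to1$. This proves (II), and also (III) in this case.

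In the remaining case of (III), $\|\theta\|^2=O(\sqrt q)$ and $\|M-I\|_{op}\to0$. Then

$$
\|\xi+\theta\|_M^2=\|\xi+\theta\|^2+\operatorname{Tr}(M-I)+o_P(\sqrt q),
$$

and the same holds with $\theta=0$. The trace terms cancel, so $\hat p=1-G_q(\|\xi+\theta\|^2)+o_P(1)$, where $G_q$ is the $\chi_q^2$ distribution function. Quantiles of $G_q$ of order $1-\alpha+o(1)$ lie within $o(\sqrt q)$ of $\chi^2_{q,1-\alpha}$. This follows from continuity if $q$ is constant, and from the central limit theorem otherwise. By (12), the power is $\pi_\alpha(\|\theta\|^2)+o(1)$.

Finally, $\|\theta\|^2\ge\nu-o(\sqrt q)$. The function $\pi_\alpha$ is increasing, and by (12) it changes by $o(1)$ when its argument changes by $o(\sqrt q)$. ∎

### Proof of Theorem 4

**Upper bound.** Halve each group, and run Algorithms 1 and 2 on each half with $n_0=\lfloor n/8\rfloor$. Let $T_1,T_2$ be the two independent values of $\sqrt n(\hat c^1-\hat c^2)$, and put $t=n\rho_*^2$.

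By Theorem 2, $T_j-\sqrt n\delta$ is a linear combination, with $O_P(1)$ coefficients, of two vectors of squared norm $O_P(t)$ and two centered Gaussian vectors $g$ whose covariances have bounded operator norm. Each such $g$ satisfies $\|g\|^2=O_P(q)$, and $\langle g,x\rangle=O_P(\|x\|)$ for every $x$ determined by the other half. Since $t\ge\sqrt q$,

$$
\langle T_1,T_2\rangle=n\|\delta\|^2+O_P\big(t+\sqrt{nt}\,\|\delta\|\big). \tag{13}
$$

Rejecting when $\langle T_1,T_2\rangle>n\rho^2/2$ proves (I).

**Lower bounds.** Let $\mathbb P_0$ correspond to $B^k=0$ and identity covariances. We alter group 1 only, using three priors. For each we exhibit a non-negative lower bound $\bar\ell$ on the mixture likelihood ratio with

$$
\mathbb E_0\bar\ell\to1,\qquad\limsup\mathbb E_0\bar\ell^2\le1. \tag{14}
$$

This implies that the total variation distance between the mixture and $\mathbb P_0$ tends to zero.

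Take $r$ disjoint blocks of $p_1=\lfloor(p-1)/r\rfloor$ columns of $Z$. Let $u$ equal $r^{-1/2}$ at one uniformly chosen position in each block, and zero elsewhere. Independently, let $v$ be uniform on $\{\pm q^{-1/2}\}^q$. Primes denote independent copies. With $\varphi=\langle u,u'\rangle\in[0,1]$, we have $r\varphi\sim\mathrm{Bin}(r,1/p_1)$. Put $a^2=\gamma rL/(8n)\to0$. Then

$$
\mathbb Ee^{8na^2\varphi}=\mathbb Ep^{\gamma r\varphi}\le\exp(rp^\gamma/p_1)\le\exp(Cp^{-\gamma})\to1. \tag{15}
$$

We also use $\mathbb Ee^{x\langle v,v'\rangle}\le e^{x^2/(2q)}$. Below, $\Xi$ is an independent standard Gaussian matrix.

*Prior 1* (classical; see Ingster and Suslina, 2003). Set $b=\beta v$ with $n\beta^2=o(\sqrt q)$. Restrict the likelihood ratio to $\{\|W\|^2\le4n\}$. Its mean tends to one, and its second moment is at most $\exp(8n^2\beta^4/q)\to1$.

*Prior 2* (of the type used by Ren et al., 2015, and Cai and Guo, 2017). Let $W$ and $Y$ be independent standard Gaussian, and set $Z=a(W+Y_1)u^T+\Xi$, where $Y_1$ is the first column of $Y$. Gaussian conditioning gives

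$$
\zeta=\frac{a\,u}{1+2a^2},\qquad Y_1\mid W,Z\sim\mathcal N\Big(\frac{a(Zu-aW)}{1+a^2},\ \frac{I}{1+a^2}\Big).
$$

For large $n$ these parameters lie in $\mathcal S(s,d)$ and in $\mathcal D(d)$. They satisfy $\|\Sigma_y-I\|_{op}\le a^2$ and $n\|\delta\|^2\ge c(rL)^2/n$. The likelihood ratios obey

$$
\mathbb E_0\ell_u\ell_{u'}=\mathbb E_0e^{a^2\varphi\|W+Y_1\|^2}=(1-4a^2\varphi)^{-n/2}\le e^{4na^2\varphi},
$$

so (15) gives (14).

*Prior 3.* We hide a sparse spike, as in Berthet and Rigollet (2013), in the $q$ response columns, and align it with the neighborhood of $i$. Let $W$ and $E$ be standard Gaussian, let $\beta^4=qa^2/n$, and set

$$
Z=aWu^T+\Xi,\qquad f_u=Zu-aW,\qquad Y=\beta f_uv^T+E.
$$

Then $\zeta=au/(1+a^2)$, $\Gamma=\beta uv^T$ and $b=-a\beta v$. For large $n$ the parameters lie in $\mathcal S(s,d)$, and

$$
n\|\delta\|^2=na^2\beta^2\ge c\sqrt q\,(rL)^{3/2}/n .
$$

The likelihood ratio is

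$$
\ell_{u,v}=\exp\big(aW^TZu-\tfrac12a^2\|W\|^2\big)\exp\big(\beta f_u^TYv-\tfrac12\beta^2\|f_u\|^2\big).
$$

Let $\bar\ell$ be the prior mean of $\ell_{u,v}\mathbf 1\{\|W\|^2\le4n,\ \|f_u\|^2\le4n\}$. Under the alternative $f_u=\Xi u$ is standard Gaussian, so $\mathbb E_0\bar\ell\to1$.

In $\mathbb E_0\bar\ell^2$, integrate the second factors over $Y$ and then over $v,v'$. The result is at most

$$
\exp\{\beta^4\langle f_u,f_{u'}\rangle^2/(2q)\}=\exp\{a^2\langle f_u,f_{u'}\rangle^2/(2n)\}.
$$

Fix $W$ with $\|W\|^2\le4n$. The product of the first factors equals $e^{a^2\varphi\|W\|^2}\le e^{4na^2\varphi}$ times the likelihood ratio of the law $Z=aW(u+u')^T+\Xi$. Under that law $f_u=a\varphi W+\Xi u$ and $f_{u'}=a\varphi W+\Xi u'$. Hence

$$
\langle f_u,f_{u'}\rangle=n\varphi+a^2\varphi^2\|W\|^2+T,\qquad T:=a\varphi W^T\Xi(u+u')+\langle\Xi u,\Xi u'\rangle-n\varphi .
$$

For $a\le1/2$, the sum of the first two terms lies in $[0,2n\varphi]$. On the truncation event we therefore have $|T|\le6n$ and $\langle f_u,f_{u'}\rangle^2\le8n^2\varphi+2T^2$.

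By Gaussian tails, polarization and (F1), $\mathbb P(|T|>x)\le Ce^{-cx^2/n}$ for $x\le6n$. It follows that

$$
\mathbb E\exp\big(a^2T^2\mathbf 1\{|T|\le6n\}/n\big)\le1+Ca^2 .
$$

Thus $\mathbb E_0\bar\ell^2\le(1+Ca^2)\,\mathbb Ee^{8na^2\varphi}$, and (14) holds.

**Conclusion.** Prior 1 shows that the risk tends to one if $n\rho^2=o(\sqrt q)$. Priors 2 and 3 show the same if $n\rho^2\le c\,rL\mu_r/n$, for a fixed $c>0$. This proves (II).

If (4) fails, then $rL\mu_r/(n\sqrt q)$ is bounded away from zero along a subsequence. Along it, Prior 2 or 3 consists of alternatives with $\nu/\sqrt q$ bounded away from zero, for which $\liminf\pi_\alpha(\nu)>\alpha$. Yet every test of asymptotic level $\alpha$ has average power at most $\alpha+o(1)$ under this prior. This proves (III). ∎

### Proof of Theorem 5

**Part (I).** We use the statistic in (13), with $n_0=\lfloor n/8\rfloor$ and $\hat A=A_3$ in each half. Then $\|\bar\zeta\|^2\le CdL/n$ with high probability, and $\|\Delta\|_{op}\le\kappa$. Keep the notation of the proof of Theorem 2. It suffices to write $\sqrt n(\hat c-b)$ as an $O_P(1)$ multiple of $g+R$, where $g$ is conditionally centered Gaussian with bounded covariance and $\|R\|^2=O_P(t)$.

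Suppose that $q>n$, and take $\hat c=Y^TW/\|W\|^2$. Regressing $Z$ on $W$ gives $Z=W\vartheta^T+\Xi$, where $\Xi$ is Gaussian and independent of $W$, and $\|\vartheta\|\le C\|\bar\zeta\|$. Then

$$
\|W\|(\hat c-b)=(\Xi\Delta+E)^TW/\|W\|+\|W\|\,\Delta^T\vartheta .
$$

The first term is Gaussian with bounded covariance. The second has squared norm $O_P(dL)$.

Suppose that $q\le n$, and put $\lambda_0=C\sqrt{(q+dL)/n}$ with $C$ large. Let $\tilde F$ be an $N\times q$ matrix of least operator norm such that

$$
\|Z^T\tilde F/N-Z'^TY'/N'\|_{(d)}\le\lambda_0,
$$

or zero if there is none. By Lemma 8 and (8), with high probability $F$ is feasible and $\|Z^TE/N\|_{(d)}\le\lambda_0$. The matrix $H=E+F-\tilde F$ then satisfies $\|Z^TH\|_{(d)}\le3N\lambda_0$. By (F2), it also satisfies $\|H\|_{op}\le\|E\|_{op}+2\|F\|_{op}\le C\sqrt n$. It is independent of $\eta$. For $\hat c=(Y-\tilde F)^TW/\|W\|^2$ we get

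$$
\sqrt n(\hat c-b)=\frac n{\|W\|^2}\Big(\frac{H^T\eta}{\sqrt n}+\frac{H^TZ\bar\zeta}{\sqrt n}\Big).
$$

Given $H$, the first vector is centered Gaussian with bounded covariance. The second has squared norm at most $CdL(q+dL)/n$. This proves (I).

**Part (II).** If $q\le n^{2/3}$, then $(dL)^2/(n\sqrt q)\to\infty$, and Prior 2 with $r=d$ applies. Assume now that $q>n^{2/3}$. Put

$$
\omega=\frac d{d_*}=\frac{d\sqrt q}{\max(n,q)}\to\infty,\qquad p_0=\lceil\omega^{3/4}\max(n,q)\rceil,\qquad\lambda=\frac{qn}{p_0^2}.
$$

For large $n$ we have $p_0\le d\sqrt q\le d^2\le p-1$. Direct substitution gives $\lambda\to0$ and

$$
\frac{d\sqrt q}{p_0}\to\infty,\qquad\frac{\sqrt{qd}}{p_0}\to0,\qquad\frac{\lambda d^2}{p_0}\le\omega^{-1/4},\qquad\frac{\lambda d}{\sqrt{\min(n,q)}}\le\omega^{-1/2}. \tag{16}
$$

*The priors.* Group 2 is as under $\mathbb P_0$. In group 1 we use $p_0$ columns of $Z$, and the others are independent noise with zero coefficients. Let the entries of $\theta\in\mathbb R^{p_0}$ be i.i.d., equal to each of $\pm1$ with probability $d/(4p_0)$ and zero otherwise. Independently, let $\Gamma$ have i.i.d. $\mathcal N(0,1/p_0)$ entries. Take $W$, $\Xi$ and $E$ standard Gaussian, and $Z=W\theta^T/\sqrt n+\Xi$. Set

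$$
b=0\ \text{ under the null},\qquad b=-2\Gamma^T\theta/\sqrt n\ \text{ under the alternative}.
$$

Here $\zeta$ is proportional to $\theta$. With prior probability tending to one, $d/4\le\|\theta\|^2\le d$ and $\|\Gamma\|_{op}\le\kappa$, so the parameters lie in $\mathcal D(d)$. Likewise, the alternative satisfies $n\|\delta\|^2\ge dq/(2p_0)=:n\rho^2$. By (16), $n\rho^2/\sqrt q\to\infty$. It remains to show that the two mixtures merge in total variation.

*Reduction to one vector.* Condition on $W$, and assume that $a:=\|W\|/\sqrt n\le2$. Rotate the sample so that its first coordinate is along $w=W/\|W\|$. The first row of $Z$ becomes $x=a\theta+\xi$, with $\xi$ standard Gaussian. The other rows form an independent standard Gaussian matrix $Z_\perp$. Let $\Pi$ be the projection onto its row space, which is uniformly random of rank $n-1$.

Reveal $\Pi\Gamma$ as well, and let $\mathcal G$ be generated by $(x,Z_\perp,\Pi\Gamma)$. The last $n-1$ rows of $Y$ equal $Z_\perp\Pi\Gamma$ plus independent noise, so they add no information. The joint law of $\theta$ and $(x,Z_\perp,\Pi\Gamma)$ is the same under both priors. The remaining observation is

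$$
y=Y^Tw=\Gamma^T(\xi\pm a\theta)+E^Tw,
$$

with the plus sign under the null. Put $h_\theta=\Gamma^T\Pi\theta$ and $v_\pm=1+\|(I-\Pi)(\xi\pm a\theta)\|^2/p_0$. Given $\mathcal G$ and $\theta$, the two laws of $y$ are

$$
\mathcal N(\Gamma^T\Pi x,\ v_+I)\qquad\text{and}\qquad\mathcal N(\Gamma^T\Pi x-2ah_\theta,\ v_-I).
$$

The first is determined by $\mathcal G$. Moreover

$$
|v_+-v_-|=4a|\xi^T(I-\Pi)\theta|/p_0=O_P(\sqrt d/p_0)=o_P(q^{-1/2}).
$$

By Pinsker's inequality, replacing $v_-$ by $v_+$ changes the alternative by $o(1)$ in total variation. We make this replacement.

*Second moment.* Let $\bar\ell$ be the average, over the law of $\theta$ given $\mathcal G$, of the Gaussian shift likelihood ratio restricted to

$$
\mathcal T_\theta=\{\|\theta\|^2\le d,\ \ \|\Pi\theta\|^2\le4nd/p_0,\ \ \|h_\theta\|^2\le16\lambda d\}.
$$

By (F1) and (F4), its mean under the null mixture is $\mathbb P(\mathcal T_\theta)\to1$. Let $\theta,\theta'$ be conditionally i.i.d. given $x$. This pair is independent of $(\Pi,\Gamma)$. Put $\mathcal T=\mathcal T_\theta\cap\mathcal T_{\theta'}$. Since $4a^2/v_+\le16$, the second moment of $\bar\ell$ is at most

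$$
\mathbb E\big[e^{16|\langle h_\theta,h_{\theta'}\rangle|}\mathbf 1_{\mathcal T}\big].
$$

Write

$$
\langle h_\theta,h_{\theta'}\rangle=\frac{q(n-1)}{p_0^2}\langle\theta,\theta'\rangle+U_1+U_2,\qquad U_2:=\langle h_\theta,h_{\theta'}\rangle-\frac q{p_0}\langle\Pi\theta,\Pi\theta'\rangle .
$$

On $\mathcal T$ we have $|U_1|\le5\lambda d$ and $|U_2|\le20\lambda d$. Fix $\theta,\theta'$. Use polarization, with (F4) for $U_1$, and with (F1) conditionally on $\Pi$ for $U_2$. For all $u>0$ this gives

$$
\mathbb P\{(|U_1|+|U_2|)\mathbf 1_{\mathcal T}>u\lambda d\}\le Ce^{-c\min(n,q)u^2}.
$$

By the last bound in (16), $\mathbb E\exp\{16(|U_1|+|U_2|)\mathbf 1_{\mathcal T}\}\to1$, uniformly in $\theta,\theta'$.

The pairs $(\theta_j,\theta_j')$ are i.i.d. Bayes' formula gives $\mathbb P(\theta_j\ne0\mid x)\le(d/p_0)\cosh(ax_j)$, so $\mathbb P(\theta_j\theta_j'\ne0)\le Cd^2/p_0^2$. Therefore

$$
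\mathbb E\exp\Big(16\lambda\sum_j|\theta_j\theta_j'|\Big)\le\exp(C\lambda d^2/p_0)\to1 .
$$

This verifies (14) with the null mixture in place of $\mathbb P_0$. ∎

### Proof of Proposition 6

Use the notation of the proof of Theorem 1, and put $\bar\kappa=2\kappa$ and $\mathcal E(A)=\|P_A^\perp F\|_F^2$. If all nodes are selected, nothing is omitted, so assume otherwise. Every matrix to which Lemma 7(a) is applied below is indexed by sets of size $O(s)$. One union bound with $x=CsL$ covers them all.

Fix $A$ of size $s_1$. Extend $S\setminus A$ by a fixed rule to $s$ nodes outside $A$. Let $U$ have as columns the normalized vectors $P_A^\perp Z_j$ of these nodes. By (5), its singular values lie in $[1/\bar\kappa,\bar\kappa]$. Its span contains the columns of $P_A^\perp F$, so $\|U^TF\|_F^2\ge\mathcal E(A)/\bar\kappa^2$. Adding node $j$ increases $f$ by $\|Y^TU_j\|^2$. On averaging, the best addition gains at least

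$$
\tau+\mathcal E(A)/(2\bar\kappa^2s)-C\mu_1 .
$$

Let $A'$ be the enlarged set. Let $U'$ consist of the normalized columns of $Z_{A'}(Z_{A'}^TZ_{A'})^{-1}$ indexed by $A'\setminus S$. There are at least $s_1-s$ of them, and $\|U'\|_{op}\le\bar\kappa$. They are orthogonal to $Z_{A'\cap S}$, so (5) and (6) give $\|U'^TF\|_F^2\le\bar\kappa^4\mathcal E(A)$. Deleting node $j$ decreases $f$ by $\|Y^TU_j'\|^2$. The best deletion therefore loses at most

$$
\tau+\tfrac32\bar\kappa^4\mathcal E(A)/(s_1-s)+C\mu_1 .
$$

By the choice of $s_1$, the swap gains at least $\mathcal E(A)/(4\bar\kappa^2s)-C\mu_1$. At termination $\mathcal E(A)\le Cs\mu_1$. By (6), the Frobenius bound of Theorem 1 holds, and so does the bound on $\bar\zeta$ when $d<s$.

To count swaps, let $A^*$ maximize $f$ among sets of size $s_1$, and put $J=A\cup A^*\cup S$. Lemma 7(a) gives

$$
f(A^*)-f(A)=\|(P_J-P_A)Y\|_F^2-\|(P_J-P_{A^*})Y\|_F^2\le\tfrac32\mathcal E(A)+Cs\mu_1 .
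$$

So this gap, initially at most $\|Y\|_F^2$, shrinks by a factor $1-c/s$ per swap while it exceeds a large multiple of $s\mu_1$. After that at most $Cs$ swaps are accepted. The same count applies to $A_3$.

If $d\ge s$, the proof of Theorem 2 with $\|\Delta\|_{op}\le\|\Delta\|_F$ gives $\|R\|^2=O_P(sL\cdot s\mu_1/n_0)$. If $d<s$, then $m^2=\|W\|^2=\sigma^2N(1+o_P(1))$ and

$$
\|F^TW\|\le\|F^T\eta\|+\|F\|_F\|Z\bar\zeta\|=O_P\big(\|F\|_F\sqrt{ndL/n_0}\big).
$$

In both cases $\|R\|^2=O_P(nrsL\mu_1/n_0^2)=o_P(\sqrt q)$. Since $sL=o(n_0)$ and $n_0=o(n)$, the proof of Theorem 3 applies unchanged. ∎

## B Proofs of auxiliary results

### Proof of Lemma 7

(a) The variable $\|U^TE\|_F^2$ is a weighted sum of at most $qt$ independent $\chi_1^2$ variables. The weights are at most $\kappa\|U\|_{op}^2$ and sum to $\tau\|U\|_F^2$, so (F1) bounds its deviation. The cross term $\langle U^TF,U^TE\rangle$ is centered Gaussian with variance at most $\kappa\|U\|_{op}^2\|U^TF\|_F^2$. With probability at least $1-2e^{-x}$, twice its absolute value is at most

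$$
2\sqrt{2\kappa x}\,\|U\|_{op}\|U^TF\|_F\le\tfrac12\|U^TF\|_F^2+4\kappa\|U\|_{op}^2x .
$$

(b) Apply (F1), with $x+t\log9$ in place of $x$, on a $1/4$-net of size at most $9^t$ of the unit sphere of the subspace. The norm of a symmetric form is at most twice its largest absolute value on such a net. Hence $|\|E^Tw\|^2-\tau|\le C(\sqrt{qx}+x)$ for all unit $w$ in the subspace.

Let $U$ be an orthonormal basis of the subspace, and $U'$ one of its image under $F^T$. Each has at most $t$ columns, so (F2) gives $\|U^TEU'\|_{op}\le C\sqrt x$. Therefore

$$
2|\langle F^Tw,E^Tw\rangle|\le C\sqrt x\,\|F^Tw\|\le\tfrac12\|F^Tw\|^2+Cx .
$$

Adding the two bounds proves (b). ∎

### Proof of Lemma 8

Fix a unit vector $u$, and write $Zu=a\xi$ with $a^2\le\kappa$ and $\xi$ standard Gaussian. Gaussian regression gives $H=\xi v^T+H_0$. Here $\|v\|^2\le\|\Sigma_H\|_{op}$, and $H_0$ is independent of $\xi$ with row covariance $\Sigma_H-vv^T$. Then

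$$
(H^TZ-\mathbb EH^TZ)u/N=a\big\{(\|\xi\|^2/N-1)v+H_0^T\xi/N\big\}.
$$

Take $x=2t\log(5p)\le CN$. Apply (F1) to $\|\xi\|^2$, and then to $\|H_0^T\xi\|^2$ given $\xi$. With probability at least $1-4e^{-x}$, the displayed vector has squared norm at most $C(\operatorname{Tr}\Sigma_H+x\|\Sigma_H\|_{op})/N$.

Now take a $1/2$-net of the unit sphere on each support of size $t$. These nets have at most $(5p)^t$ points in total, and $\|\cdot\|_{(t)}$ is at most twice the maximum over them. A union bound completes the proof. ∎
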